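# Risk Aversion and Regret in Reinforcement Comparison with Constant Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-run behavior of reinforcement comparison, the classical softmax bandit algorithm, for all constant step sizes. We show 1) that it almost surely settles, in frequency, on the arm of greatest exponential utility rather than greatest mean, with a coefficient of risk aversion exactly equal to its preference step size, 2) that an explicit threshold separates the problems on which its policy converges, with logarithmic regret, from those on which its policy oscillates forever, and 3) that with two arms its almost-sure and expected regret have explicit, generally different, exponents. The proofs rest on a quantity that the algorithm conserves and on a change of time under which the baseline cancels from comparisons between arms. A fixed transformation of the rewards removes the risk aversion at every step size.

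## 1 Learning by Reinforcement Comparison

*Reinforcement comparison* (Sutton 1984; Sutton & Barto 1998, Section 2.8) is one of the oldest reinforcement learning algorithms. The agent keeps a *preference* for each action and a *baseline*, which is a running average of its rewards. It selects actions by a softmax over the preferences. After each step it forms one error, the reward minus the baseline, and adds constant multiples of it to the baseline and to the preference of the selected action. With a temporal-difference error, the same rule becomes the tabular actor–critic method of Sutton and Barto (1998, Section 6.6), a descendant of the method of Barto, Sutton, and Anderson (1983). Whether reinforcement comparison finds the best action has, to our knowledge, remained open. Kuleshov and Precup (2014) included it in their empirical study of bandit algorithms and reported that they knew of no theoretical analysis.

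Existing theory covers two neighboring cases. The first is that of *decreasing* step sizes, under which noise averages out. Actor–critic methods that update only the selected preference have been analyzed with two timescales and projection (Konda & Borkar 1999, Singh et al. 2026), and with one timescale under an exploration assumption (Kumar et al. 2024).

The second case is the *gradient bandit* algorithm (Williams 1992, Sutton & Barto 2018), which changes all the preferences so that the expected update is a gradient of the mean reward. Mei et al. (2023) proved that it converges to the best arm with a small constant step size. Mei et al. (2024) and Robertson et al. (2025) extended this to every constant step size, and Jia and Ouyang (2026) proved a diffusion analogue. Baudry et al. (2025) showed that its regret can be logarithmic or polynomial depending on the step size. These results do not apply to reinforcement comparison, whose expected update depends on a baseline that keeps fluctuating and is correlated with the preferences.

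Our first contribution is to identify the arm that reinforcement comparison learns. For any number of arms and any constant step sizes, it is the arm that maximizes $-\beta^{-1}\log \mathbb E[e^{-\beta R}]$, where $\beta$ is the preference step size. This is the criterion of risk-sensitive control (Howard & Matheson 1972). Unlike the gradient bandit algorithm, reinforcement comparison can therefore have linear regret with probability one, however small its step sizes are.

That adaptive sampling can produce risk aversion is known as the hot stove effect (March 1996, Denrell & March 2001). The closest result is that of Denrell (2007), who computed limiting choice probabilities for a softmax over exponentially averaged action values. With bounded rewards, such a learner keeps a positive probability on every arm. Here the preferences are unbounded and a single arm is selected.

Our second contribution is a threshold for convergence of the policy itself, again for any number of arms. On one side of it, every other arm is selected a logarithmic number of times, and we give the constant. On the other side, the policy never converges and the other arms are selected polynomially often.

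Our final contribution is to compute the polynomial exponent for two arms, both almost surely and in expectation.

## 2 The Arm That Is Learned

There are $K\ge2$ arms. Arm $a$ gives independent rewards distributed as a random variable $R^a\in[0,1]$ with mean $\mu_a$. The algorithm has step sizes $\alpha\in(0,1]$ and $\beta>0$, and starts from arbitrary preferences $H_0\in\mathbb R^K$ and an arbitrary baseline $B_0\in\mathbb R$. At time $t=0,1,2,\ldots$ it draws an arm $A_t$ from

$$\pi_t(a)\doteq e^{H_t(a)}\Big/\sum_k e^{H_t(k)},\tag{1}$$

receives a reward $R_{t+1}$, computes $\delta_t\doteq R_{t+1}-B_t$, and sets

$$H_{t+1}(a)\doteq H_t(a)+\beta\delta_t\mathbf 1\{A_t=a\},\tag{2}$$

$$B_{t+1}\doteq B_t+\alpha\delta_t.\tag{3}$$

Let $N_t(a)$ be the number of selections of arm $a$ before time $t$. The *regret* is $\sum_a(\max_k\mu_k-\mu_a)N_t(a)$. The *entropic value* of arm $a$ is

$$u_a\doteq-\frac1\beta\log\mathbb E\big[e^{-\beta R^a}\big].$$

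**Uniqueness Assumption**: Exactly one arm has the greatest entropic value. We label it arm 1.

All three theorems make this assumption. Ties among the other arms are allowed.

**Theorem 1.** *For every $\alpha\in(0,1]$ and $\beta>0$ there is a $c>0$ such that, almost surely, $t-N_t(1)=O(t^{1-c})$. In particular, $N_t(1)/t\to1$.*

*Proof sketch* (details in Appendix B.2). Define

$$\lambda\doteq\beta/\alpha,\qquad y_t(a)\doteq e^{-H_t(a)},\qquad W_t\doteq1\Big/\sum_ke^{H_t(k)},$$

so that $\pi_t(a)=W_t/y_t(a)$. The same error drives (2) and (3), so $\sum_aH_t(a)-\lambda B_t$ is constant. (Wan, Naik, and Sutton (2021) use an identity of this kind to eliminate the reward-rate estimate from Differential Q-learning.) Hence, for a constant $c_0>0$,

$$\prod_ay_t(a)=c_0e^{-\lambda B_t}.\tag{4}$$

Next let $x_t(a)\doteq e^{\beta u_a}y_t(a)$. Selecting arm $a$ multiplies $x_t(a)$ by $e^{-\beta\delta_t}$, and this happens with probability $W_t/y_t(a)$. Writing $\mathbb E_t$ for expectation given the history before $A_t$ is drawn, we obtain

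$$\mathbb E_t[x_{t+1}(a)-x_t(a)]=W_t\big(e^{\beta B_t}-e^{\beta u_a}\big).\tag{5}$$

The baseline term is the same for every arm. On the clock $\tau_t\doteq\sum_{s<t}W_s$, each difference $x_t(j)-x_t(1)$ with $j\ne1$ therefore has a constant positive drift. By (4), the smallest coordinate of $x_t$ stays bounded. We deduce that $x_t(1)$ grows more slowly than a power of $\tau_t$ below one, while the other coordinates are usually of order $\tau_t^{1+o(1)}$. A second use of (4) converts these bounds back to ordinary time. ∎

**Remark**: The learned arm does not depend on $\alpha$. Averaging the baseline over a longer window does not reduce the risk aversion.

Theorem 1 determines how large a gap between the means guarantees success. Let

$$\Gamma(\beta)\doteq\max_{q\in[0,1]}\Big\{q+\tfrac1\beta\log\big(1-q+qe^{-\beta}\big)\Big\}.$$

Hoeffding's lemma and the choice $q=1/2$ give $\beta^{-1}\log\cosh(\beta/2)\le\Gamma(\beta)\le\beta/8$.

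**Corollary 1.** *If the greatest mean exceeds all others by more than $\Gamma(\beta)$, then the regret is almost surely sublinear. For each $d\in(0,\Gamma(\beta))$ there is a two-armed problem with gap $d$ on which the regret is almost surely $(d+o(1))t$.*

*Proof.* Jensen's inequality and $e^{-\beta R}\le1-R+Re^{-\beta}$ give $\mu_a-\Gamma(\beta)\le u_a\le\mu_a$. With Theorem 1, this proves the first claim. For the second, take a Bernoulli arm whose mean $q$ attains the maximum in $\Gamma(\beta)$, and an arm with constant reward $q-d$. Their entropic values satisfy $0\le q-\Gamma(\beta)<q-d$, so the constant arm is learned. ∎

**Corollary 2.** *Suppose that one arm has the greatest mean, and that each reward $R$ is replaced by $-\beta^{-1}\log\big(1-(1-e^{-\beta})R\big)$. Then, for all $\alpha$ and $\beta$, the frequency of that arm almost surely tends to one.*

*Proof.* The new rewards lie in $[0,1]$. Their entropic values are $-\beta^{-1}\log(1-(1-e^{-\beta})\mu_a)$, which is strictly increasing in $\mu_a$. ∎

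## 3 Convergence of the Policy

Convergence of the frequencies does not imply convergence of $\pi_t$. Suppose that arm $i$ is currently selected almost every time. The baseline is then distributed approximately as

$$B^i\doteq\sum_{k\ge0}\alpha(1-\alpha)^kR^i_k,$$

where the $R^i_k$ are independent copies of $R^i$. By (4), the probability of trying another arm is approximately proportional to $e^{-\lambda B_t}$. Other arms are thus tried mostly when the baseline is low, and they are judged against the *tilted* distribution

$$\tilde{\mathbb E}_i[\varphi(B)]\doteq\frac{\mathbb E[e^{-\lambda B^i}\varphi(B^i)]}{\mathbb E[e^{-\lambda B^i}]}.$$

With $\Lambda_i(s)\doteq\log\mathbb E[e^{sR^i}]$, its mean is

$$\nu_i\doteq\tilde{\mathbb E}_i[B]=\sum_{k\ge0}\alpha(1-\alpha)^k\Lambda_i'\big(-\beta(1-\alpha)^k\big).$$

For small $\beta$ this is $\mu_i-\beta\operatorname{Var}(R^i)/(2-\alpha)+O(\beta^2)$. For $j\ne i$, define

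$$\Psi_{j|i}(\theta)\doteq\mathbb E\big[e^{-\theta\beta R^j}\big]\,\tilde{\mathbb E}_i\big[e^{\theta\beta B}\big],\qquad\theta_{j|i}\doteq\sup\{\theta\ge0:\Psi_{j|i}(\theta)\le1\}.$$

The variable $B^i$ has the same distribution as $(1-\alpha)B^i+\alpha R^i$ with $R^i$ independent. This gives $\tilde{\mathbb E}_i[e^{\beta B}]=e^{\beta u_i}$, so

$$\Psi_{j|i}(0)=1,\qquad\Psi_{j|i}'(0)=\beta(\nu_i-\mu_j),\qquad\Psi_{j|i}(1)=e^{\beta(u_i-u_j)}.\tag{6}$$

If $u_i\ne u_j$, then $\Psi_{j|i}$ is a nonconstant moment generating function and hence strictly convex. It is below one on $(0,\theta_{j|i})$ and above one on $(\theta_{j|i},\infty)$. By (6), for every $j\ne1$,

$$0\le\theta_{j|1}<1<\theta_{1|j}\le\infty,$$

and $\theta_{j|1}>0$ if and only if $\mu_j>\nu_1$.

**Theorem 2.** *The following hold almost surely.*

*(a) If $\mu_j<\nu_1$ for all $j\ne1$, then $\pi_t(1)\to1$ and, for all $j\neq1$,*

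$$\frac{N_t(j)}{\log t}\to\frac1{K\beta(\nu_1-\mu_j)}.$$

*(b) If $\mu_j>\nu_1$ for some $j\ne1$, then $\pi_t$ does not converge, and $t-N_t(1)\ge t^{\theta_{j|1}/K-o(1)}$.*

*Proof sketch* (details in Appendix B.3). While arm 1 dominates, a small correction term lets us replace the baseline by its tilted distribution. Each selection of arm $j$ then changes $\log y_t(j)$ by about $\beta(\nu_1-\mu_j)$ on average. If all these drifts are positive, then arm 1 eventually dominates forever, and the constant follows from $\max_{s\le t}y_s(j)=t^{1/K+o(1)}$. If one drift is negative, then $y_t(j)$ can reach this size only if the other arms are selected polynomially often. ∎

## 4 Exact Exponents for Two Arms

With two arms, the gap between the bounds of Theorems 1 and 2(b) can be closed.

**Theorem 3.** *Let $K=2$ and $\vartheta\doteq\min\{2,\theta_{1|2}\}$. Then*

$$\frac{\log N_t(2)}{\log t}\to\frac{\theta_{2|1}}{\vartheta}\quad\text{almost surely},\qquad\frac{\log\mathbb E[N_t(2)]}{\log t}\to1-\frac{\vartheta-\theta_{2|1}}2.$$

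*Proof sketch* (details in Appendix B.4). The preferences make excursions away from a central region in which both arms are likely. An excursion led by arm $i$ takes $y_t(j)$ to level $z$ with probability about $z^{-\theta_{j|i}}$, and it then lasts about $z^2$ steps. About $t^{\theta_{2|1}/2}$ excursions begin before time $t$. The almost-sure exponent comes from the total length of those led by arm 2. The expectation also counts the rare runs in which one of them lasts until time $t$. ∎

## 5 An Example with All Three Regimes

Let a *risky* arm give Bernoulli rewards with mean $q\in(1/2,1)$, and let a *safe* arm always give $1/2$. Take $\alpha=1$ and put $\beta_0\doteq\log\frac q{1-q}$. In terms of

$$\chi(s)\doteq qe^{s/2}+(1-q)e^{-s/2}=2\sqrt{q(1-q)}\,\cosh\tfrac{s+\beta_0}2,$$

we have $\Psi_{\text{safe}|\text{risky}}(\theta)=\chi((\theta-1)\beta)/\chi(-\beta)$ and $\Psi_{\text{risky}|\text{safe}}(\theta)=\chi(-\theta\beta)$. Therefore

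$$\theta_{\text{safe}|\text{risky}}=\max\{0,\,2-2\beta_0/\beta\},\qquad\theta_{\text{risky}|\text{safe}}=2\beta_0/\beta.$$

The risky arm has the greater entropic value exactly when $\beta<2\beta_0$, and $\nu_{\text{risky}}=\frac12+\frac12\tanh\frac{\beta_0-\beta}2$. The theorems give the following almost-sure behavior.

| Step size | Arm learned | Selections of the safe (worse) arm |
|---|---|---|
| $\beta<\beta_0$ | risky | $(1+o(1))\log t\big/\big(\beta\tanh\frac{\beta_0-\beta}2\big)$ |
| $\beta_0<\beta<2\beta_0$ | risky | $t^{\beta/\beta_0-1+o(1)}$ |
| $\beta>2\beta_0$ | safe | $(1-o(1))\,t$ |

In the middle regime, the expected number of selections of the safe arm is larger, namely $t^{2-2\beta_0/\beta+o(1)}$.

## 6 Discussion and Future Work

In reinforcement comparison, the preference step size determines the objective as well as the speed of learning. When the mean and the entropic value favor different arms, the regret is linear. When they favor the same arm, the tilted mean $\nu_1$ separates logarithmic from polynomial regret. A bandit is an episodic problem with one state, so the same failures occur in the tabular actor–critic method that uses update (2).

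Our analysis leaves several cases open. It requires bounded rewards and a unique arm of greatest entropic value. Theorem 2 does not cover the boundary $\max_{j\ne1}\mu_j=\nu_1$. For more than two arms, we bound the polynomial exponent away from zero and one but do not compute it.

The most important extension is to problems with many states. There the target for one state contains the fluctuating estimates of other states, and we do not know which criterion, if any, is optimized.

## Appendix A: Algorithm Pseudocode

```
Reinforcement comparison
Parameters: α in (0,1], β > 0
Set H(1), ..., H(K) and B to any real numbers
repeat
    draw A with probability proportional to exp(H(A))
    receive reward R
    δ    ← R − B
    H(A) ← H(A) + βδ
    B    ← B + αδ
```

## Appendix B: Proofs

### B.1 Notation and Two Growth Bounds

We use the following conventions.

- $\Delta X_t\doteq X_{t+1}-X_t$, $\;Y_t(a)\doteq\max_{s\le t}y_s(a)$, and $P_t(a)\doteq\sum_{s<t}\pi_s(a)$.
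- $C$ and $c$ are positive deterministic constants that may change between occurrences. They may depend on the problem, the algorithm's parameters and initial values, and quantities fixed within a proof. In one-step formulas, $O(\cdot)$ hides such a constant.
- $X_t\preceq Z_t$ means that, almost surely, $X_t=O((1+Z_t)^{1+\epsilon})$ for every $\epsilon>0$, with a possibly random constant. The sequence $Z_t$ will always be nondecreasing, so the same bound holds for $\max_{s\le t}X_s$.

The baseline stays in the smallest interval $I$ containing $[0,1]$ and $B_0$. Hence $|\beta\delta_t|\le b$ for a constant $b$. In one step, only one coordinate of $y_t$ moves, and each $y_t(a)$ and $\pi_t(a)$ changes by a factor in $[e^{-b},e^b]$. All variables below are therefore bounded at each fixed time. From (4) and $\pi_t(a)y_t(a)=W_t$,

$$c\le\prod_ay_t(a)\le C,\qquad W_t\le\min_ay_t(a)\le C,\qquad\mathbb E_t|\Delta x_t(a)|\le CW_t.\tag{B.1}$$

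We use two standard facts (Williams 1991, Sections 12.13–12.15). First, a square-integrable martingale almost surely converges if its predictable quadratic variation is bounded, and is of smaller order than that variation otherwise. Second, almost surely, $N_t(a)$ and $P_t(a)$ are either both bounded or both unbounded with ratio tending to one. Also $\mathbb E[N_t(a)]=\mathbb E[P_t(a)]$, so it suffices to estimate $P_t(a)$.

**Lemma B.1.** *Let $F_t$, $G_t$, $U_t\ge0$, and $V_t\ge0$ be adapted and integrable, with $F_0$ and $G_0$ deterministic.*

*(a) If $F_t\ge0$ and $\mathbb E_t\Delta F_t\le V_t-U_t$, then $F_t+\sum_{s<t}U_s\preceq\sum_{s<t}V_s$.*

*(b) If $\mathbb E_t\Delta F_t\ge U_t$, $\;G_t\ge\max\{1,F_t\}$, and $G_{t+1}\le CG_t$, then $\sum_{s<t}U_s\preceq\max_{s\le t}G_s$.*

*Proof.* (a) Let $Z_t\doteq1+\sum_{s<t}V_s$. Then $Z_{t+1}$ is known at time $t$, and $V_tZ_{t+1}^{-1-\epsilon}\le(Z_t^{-\epsilon}-Z_{t+1}^{-\epsilon})/\epsilon$. It follows that

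$$\Big(F_t+\sum_{s<t}U_s\Big)Z_t^{-1-\epsilon}+Z_t^{-\epsilon}/\epsilon$$

is a nonnegative supermartingale. It is thus almost surely bounded.

(b) Let $T_k$ be the first time at which $G_t>2^k$. Optional stopping and monotone convergence give $\mathbb E\sum_{s<T_k}U_s\le C2^k$. By Markov's inequality and the Borel–Cantelli lemma, $\sum_{s<T_k}U_s=O(2^{k(1+\epsilon)})$ almost surely. Given $t$, apply this with the least $k$ such that $2^k\ge\max_{s\le t}G_s$, for which $t<T_k$. ∎

### B.2 Proof of Theorem 1

Let $g\doteq\min_{j\ne1}(e^{\beta u_1}-e^{\beta u_j})>0$. For $j\ne1$, let $S_t(j)\doteq x_t(1)+x_t(j)$.

**Lemma B.2.** *For every $a$, $y_t(a)\preceq\tau_t$. Moreover $t\preceq\tau_t^K$, so $\tau_t\to\infty$.*

*Proof.* The first claim is Lemma B.1(a) with $F_t=x_t(a)$ and $V_t=CW_t$. By (B.1),

$$\frac1{W_t}=\sum_a\frac1{y_t(a)}\le C\sum_a\prod_{k\ne a}y_t(k)\preceq\tau_t^{K-1}.$$

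Hence $t=\sum_{s<t}W_s\cdot W_s^{-1}\preceq\tau_t^K$. ∎

The next lemma shows that $x_t(1)$ and $x_t(j)$ are rarely small together.

**Lemma B.3.** *There is a $p\in(0,1)$ such that $\sum_{s<t}W_sS_s(j)^{-p}\preceq\tau_t^{1-p}$ for all $j\ne1$.*

*Proof.* Write $S_t=S_t(j)$, $\;D_t\doteq x_t(j)-x_t(1)$, and $F_t\doteq D_tS_t^{-p}$. Then

$$\Delta F_t=S_t^{-p}\Delta D_t+D_{t+1}\big(S_{t+1}^{-p}-S_t^{-p}\big).$$

We have $|D_{t+1}|\le S_{t+1}$ and $S_{t+1}/S_t\in[e^{-b},e^b]$. By the mean value theorem, the last term is at most $p\,e^{3b}S_t^{-p}|\Delta S_t|$ in absolute value. Now (5) gives $\mathbb E_t\Delta D_t\ge gW_t$, and (B.1) gives $\mathbb E_t|\Delta S_t|\le CW_t$. Therefore

$$\mathbb E_t\Delta F_t\ge(g-Cp)\,W_tS_t^{-p},$$

with $C$ independent of $p$. Choose $p$ so that $Cp\le g/2$. Apply Lemma B.1(b) with $G_t=1+S_t^{1-p}$, and then Lemma B.2. ∎

We now compare $x_t(1)$ with the smallest coordinate of $x_t$. We smooth the minimum at many scales at once, which makes the error from its curvature small.

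**Lemma B.4.** *There is a constant $M$ such that $x_t(1)+\sum_{s<t}W_s\mathbf 1\{x_s(1)>M\}\preceq\tau_t^{1-p}$.*

*Proof.* For an integer $n$ to be chosen, define on $\mathbb R^K$

$$F(x)\doteq\frac1n\sum_{l=1}^n2^l\log\sum_ae^{(x(1)-x(a))/2^l},\qquad w_{l,a}(x)\doteq\frac{e^{-x(a)/2^l}}{\sum_ke^{-x(k)/2^l}},$$

and let $w_a\doteq\frac1n\sum_lw_{l,a}$. Then $F(x)\ge x(1)-\min_ax(a)\ge0$, and

$$\partial_aF=\mathbf 1\{a=1\}-w_a,\qquad\partial_a^2F=\frac1n\sum_l2^{-l}w_{l,a}(1-w_{l,a}).$$

Only one coordinate moves in a step, and $\mathbb E_t(\Delta x_t(a))^2\le CW_tx_t(a)$. The $w_a$ sum to one, so the baseline term in (5) cancels from the first-order term of Taylor's formula. This gives

$$\mathbb E_t\Delta F(x_t)\le W_t\Big(-g\big(1-w_1(x_t)\big)+E_t\Big),\qquad E_t\doteq C\sum_ax_t(a)\sup_\xi\partial_a^2F(\xi).$$

Here $\xi$ ranges over the points whose coordinates are within a factor $e^b$ of those of $x_t$. Such points have $\min_a\xi(a)\le C$ by (B.1), so

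$$w_{l,a}(\xi)\le Ce^{-c\,x_t(a)/2^l},\tag{B.2}$$

with constants independent of $l$ and $n$.

The sum $\sum_{l\ge1}(z/2^l)e^{-cz/2^l}$ is bounded uniformly in $z>0$. Hence $E_t\le C/n$. Fix $n$ so that $E_t\le g/4$. By (B.2), we can then fix $M$ so that $w_1(x_t)\le1/2$ whenever $x_t(1)>M$. In that case the drift is at most $-gW_t/4$.

If instead $x_t(1)\le M$, use $w_{l,1}(1-w_{l,1})\le\sum_{j\ne1}w_{l,j}$ and (B.2) to obtain

$$E_t\le C\sum_{j\ne1}\big(M+x_t(j)\big)e^{-c\,x_t(j)/2^n}\le C\sum_{j\ne1}\big(M+x_t(j)\big)^{-p}\le C\sum_{j\ne1}S_t(j)^{-p}.$$

In both cases,

$$\mathbb E_t\Delta F(x_t)\le-\frac g4W_t\mathbf 1\{x_t(1)>M\}+CW_t\sum_{j\ne1}S_t(j)^{-p}.$$

The claim follows from Lemma B.1(a), Lemma B.3, and $x_t(1)\le F(x_t)+C$. ∎

It remains to return to ordinary time. For $j\ne1$, (B.1) and Lemmas B.2 and B.4 give

$$P_t(j)=\sum_{s<t}\frac{W_s}{y_s(j)}\le C\sum_{s<t}W_s\prod_{a\ne j}y_s(a)\preceq\tau_t\cdot\tau_t^{1-p}\cdot\tau_t^{K-2}=\tau_t^{K-p}.\tag{B.3}$$

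Fix $r\in(0,1)$. Call a step $s<t$ *typical* if $x_s(1)\le M$ and $S_s(j)\ge\tau_t^{1-r}$ for all $j\ne1$. The sum of $W_s$ over the other steps is at most

$$\sum_{s<t}W_s\mathbf 1\{x_s(1)>M\}+\tau_t^{(1-r)p}\sum_{j\ne1}\sum_{s<t}W_sS_s(j)^{-p}\preceq\tau_t^{1-rp}.$$

For large $t$, the sum of $W_s$ over typical steps is therefore at least $\tau_t/2$. At those steps, $y_s(j)\ge c\tau_t^{1-r}$ for all $j\ne1$, and so

$$\frac1{W_s}\ge\frac1{y_s(1)}\ge c\prod_{j\ne1}y_s(j)\ge c\,\tau_t^{(1-r)(K-1)}.$$

Consequently $t\ge c\,\tau_t^{1+(1-r)(K-1)}$ and $Y_t(j)\ge c\,\tau_t^{1-r}$. Letting $r\downarrow0$ and using Lemma B.2, we obtain, almost surely,

$$\tau_t=t^{1/K+o(1)},\qquad Y_t(j)=t^{1/K+o(1)}\quad\text{for all }j\ne1.\tag{B.4}$$

Together, (B.3) and (B.4) give $P_t(j)\le t^{1-p/K+o(1)}$, which proves Theorem 1. ∎

Note that (B.4) also implies $N_t(j)\to\infty$, and hence $P_t(j)\to\infty$, for all $j\ne1$.

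### B.3 Proof of Theorem 2

We average over the baseline by solving a Poisson equation, a standard device in stochastic approximation (Benveniste et al. 1990).

**Lemma B.5.** *Fix arms $i\ne j$ and $\theta\in\mathbb R$, and let $\rho_t\doteq1-\pi_t(i)$. There are adapted processes*

$$f_t=y_t(j)^\theta\big(1+O(\pi_t(j))\big),\qquad\ell_t=\log y_t(j)+O(\pi_t(j))$$

*such that*

$$\mathbb E_t\Delta f_t=y_t(j)^\theta\pi_t(j)\big(\Psi_{j|i}(\theta)-1+O(\rho_t)\big),\tag{B.5}$$

$$\mathbb E_t\Delta\ell_t=\pi_t(j)\big(\beta(\nu_i-\mu_j)+O(\rho_t)\big).\tag{B.6}$$

*Proof.* Let $\varphi$ be Lipschitz on $I$. Define

$$\psi(z)\doteq e^{-\lambda z}\big(\varphi(z)-\tilde{\mathbb E}_i\varphi\big),\qquad(\mathcal T\psi)(z)\doteq\mathbb E\,\psi\big((1-\alpha)z+\alpha R^i\big).$$

The function $\psi$ is Lipschitz and $\mathbb E\,\psi(B^i)=0$. Driving two baselines, started at $z$ and at $B^i$, by the same rewards shows that $|\mathcal T^k\psi|\le C(1-\alpha)^k$ on $I$. Hence $h\doteq\sum_{k\ge0}\mathcal T^k\psi$ is bounded and satisfies $\mathcal Th-h=-\psi$.

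Let $Q_t\doteq y_t(j)^\theta\pi_t(j)e^{\lambda B_t}$. If $A_t=i$, then neither $y_t(j)$ nor $e^{\lambda B_t}y_t(i)$ changes. Because $\pi_t(j)=\pi_t(i)y_t(i)/y_t(j)$, in this case

$$\frac{Q_{t+1}}{Q_t}=\frac{\pi_{t+1}(i)}{\pi_t(i)}=\frac1{1+\rho_t(e^{-\beta\delta_t}-1)}=1+O(\rho_t).$$

The event $A_t\ne i$ has probability $\rho_t$, and $Q_{t+1}\le CQ_t$ always. Therefore $\mathbb E_t[Q_{t+1}h(B_{t+1})]=Q_t\big(\mathcal Th(B_t)+O(\rho_t)\big)$, which gives

$$\mathbb E_t\Delta\big(Q_th(B_t)\big)=y_t(j)^\theta\pi_t(j)\big(\tilde{\mathbb E}_i\varphi-\varphi(B_t)+O(\rho_t)\big).$$

For (B.5), take $\varphi(z)=\mathbb E[e^{-\theta\beta R^j}]e^{\theta\beta z}-1$. Then $\mathbb E_t\Delta(y_t(j)^\theta)=y_t(j)^\theta\pi_t(j)\varphi(B_t)$, and $f_t\doteq y_t(j)^\theta+Q_th(B_t)$ has the stated properties.

For (B.6), take $\theta=0$ and $\varphi(z)=\beta(z-\mu_j)$. Then $\mathbb E_t\Delta\log y_t(j)=\pi_t(j)\varphi(B_t)$, and we set $\ell_t\doteq\log y_t(j)+Q_th(B_t)$. ∎

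For the rest of this subsection, $i=1$. Theorem 1 shows that the running average of $\rho_t$ tends to zero. Since $\mathbb E_t(\Delta\ell_t)^2\le C\pi_t(j)$, the martingale part of $\ell_t$ is $o(P_t(j))$. Thus (B.6) gives, for every $j\ne1$,

$$\frac{\log y_t(j)}{N_t(j)}\to\beta(\nu_1-\mu_j)\quad\text{almost surely on the event }\{\rho_t\to0\}.\tag{B.7}$$

*Part (a).* By (6), there is an $r>0$ with $\Psi_{j|1}(-r)<1$ for all $j\ne1$. Let $f^j_t$ be the process of Lemma B.5 with $\theta=-r$. Take any $\epsilon>0$ small enough that, whenever $\rho_t\le\epsilon$, we have $\mathbb E_t\Delta f^j_t\le0$, and $f^j/y(j)^{-r}\in[1/2,2]$ at times $t$ and $t+1$.

Fix $L>1$ and $\epsilon'\in(0,\epsilon)$. Let $T$ be the first time at which $\rho_t\le\epsilon'$, which is almost surely finite. Let $T'$ be the first later time at which $\rho_t>\epsilon$. From $T$ to $T'$, each $f^j_t$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-4KL^{-r}$,

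$$y_t(j)\ge y_T(j)/L\quad\text{for all }j\ne1\text{ and all finite }t\in[T,T'].$$

On this event, (B.1) gives $y_t(1)\le CL^{K-1}y_T(1)$ at the same times, so

$$\rho_t\le\sum_{j\ne1}\frac{y_t(1)}{y_t(j)}\le CL^K\frac{\epsilon'}{1-\epsilon'}.$$

For small enough $\epsilon'$ the right side is below $\epsilon$, which forces $T'=\infty$. Hence $\Pr(\limsup_t\rho_t\le\epsilon)\ge1-4KL^{-r}$. Letting $L\to\infty$ and then $\epsilon\downarrow0$ shows that $\rho_t\to0$ almost surely.

The limit in (B.7) is positive and $N_t(j)$ increases to infinity, so $\log Y_t(j)/N_t(j)$ has the same limit. By (B.4), $\log Y_t(j)/\log t\to1/K$. This proves (a).

*Part (b).* If $\pi_t$ converges, then $\rho_t\to0$, because its running average does. Then (B.7) gives $y_t(j)\to0$, contradicting (B.4). So $\pi_t$ almost surely does not converge.

Now take $\theta\in(0,\theta_{j|1})$, so that $\theta<1$ and $\Psi_{j|1}(\theta)<1$. We have $y_t(j)^\theta\pi_t(j)=W_t^\theta\pi_t(j)^{1-\theta}\le C$. Lemma B.5 therefore gives $f_t=y_t(j)^\theta+O(1)$ and $\mathbb E_t\Delta f_t\le C\rho_t$. Lemma B.1(a), applied to $f_t+C$, yields

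$$Y_t(j)^\theta\preceq\sum_{s<t}\rho_s=\sum_{k\ne1}P_t(k).$$

Use (B.4) and let $\theta\uparrow\theta_{j|1}$. ∎

### B.4 Proof of Theorem 3

We estimate excursions with power Lyapunov functions, as is usual for heavy-tailed passage times (see Menshikov et al. 2017).

Let $\{i,j\}=\{1,2\}$ and abbreviate $\theta_j\doteq\theta_{j|i}$. From (B.1) and $\pi_t(j)=y_t(i)/(y_t(i)+y_t(j))$,

$$\pi_t(j)\le Cy_t(j)^{-2},\qquad\mathbb E_t\Delta\big(y_t(j)^2\big)\le Cy_t(j)W_t\le C\pi_t(i).\tag{B.8}$$

If $y_t(j)>1$, then also $\pi_t(j)\ge c\,y_t(j)^{-2}$ and $\pi_t(i)\ge c$.

Call a step $s$ *$M$-central* if $y_s(1)\le M$ and $y_s(2)\le M$. Let $L^M_t$ be the number of such steps before time $t$.

**Lemma B.6.** *Let $\theta>0$ with $\theta\ne\theta_j$, and write $y_t=y_t(j)$. There are a constant $M_1\ge1$ and an adapted process $F_t\in[0,2y_t^\theta]$, with $F_t\ge y_t^\theta/2$ whenever $y_t>M_1$, such that*

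$$\operatorname{sign}(\theta-\theta_j)\,\mathbb E_t\Delta F_t\ge c\,y_t^{\theta-2}\mathbf 1\{y_t>1\}-C\,\mathbf 1\{t\text{ is }M_1\text{-central}\}.\tag{B.9}$$

*If $\theta>\theta_j$, then for every $M\ge M_1$ there are $n$ and $c>0$ with the following escape property. For every $z\ge M$ and every $M$-central step $s$, with conditional probability at least $cz^{-\theta}$, the process $y_t$ stays above $M$ from time $s+n$ until a finite time at which it exceeds $z$.*

*Proof.* Take $f_t$ from Lemma B.5, where now $\rho_t=\pi_t(j)$. Choose $M_0\ge e^b$ so large that, when $y_t>M_0$, we have $f_t/y_t^\theta\in[1/2,2]$ and the $O(\rho_t)$ term in (B.5) is at most $|\Psi_{j|i}(\theta)-1|/2$ in absolute value. Set $F_t\doteq f_t\mathbf 1\{y_t>M_0\}$.

If $y_t\le1$, then $\Delta F_t=0$. If $y_t>e^bM_0$, then $\Delta F_t=\Delta f_t$ and (B.5) applies. In between, $|\Delta F_t|\le C$ and the step is $M_1$-central for a suitable $M_1\ge e^bM_0$. This proves (B.9).

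Suppose that $\theta>\theta_j$. Then $\Psi_{j|i}(\theta)>1$, so $B^i$ exceeds an independent $R^j$ with positive probability. Hence there are numbers $r<r'$ with $\Pr(R^j\le r)>0$ and $\Pr(R^i\ge r')>0$.

A fixed number of selections of arm $i$ with rewards at least $r'$ brings the baseline above $(r+r')/2$. One selection of arm $j$ with reward at most $r$ then multiplies $y_t$ by at least $e^{\beta(r'-r)/2}$. From an $M$-central step, where $y_s\ge c/M$, a fixed number of such blocks gives $y_{s+n}\ge8^{1/\theta}M$. The preferences remain bounded during these $n$ steps, so the probability of this sequence is bounded below.

If $y_{s+n}>z$, the escape has occurred. Otherwise, while $y_t\in(M,z]$, the process $F_t$ is bounded and its drift is bounded below by a positive number. It therefore leaves this range in finite time. If $\omega$ is the conditional probability of leaving upward, then optional stopping gives

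$$4M^\theta\le F_{s+n}\le2M^\theta+2\omega\,(e^bz)^\theta.$$

Thus $\omega\ge cz^{-\theta}$. ∎

**Lemma B.7.**

*(a) If $0<\theta<\theta_j$, then for all large $M$,*

$$Y_t(j)^\theta+\sum_{s<t}y_s(j)^{\theta-2}\mathbf 1\{y_s(j)>1\}\preceq L^M_t.$$

*(b) If $\theta>\theta_j$, then $L^M_t\preceq Y_t(j)^\theta$ for every $M$.*

*(c) If $\theta>\theta_j$, then for all large $M$ there is an $n$ such that, for all $1\le t'\le t$,*

$$\mathbb E[L^M_{t'}]\le Ct^{\theta/2}\Pr\big(y_s(j)>M\text{ whenever }t'+n\le s<t\big).$$

*In particular, $\mathbb E[L^M_t]\le Ct^{\theta/2}$ for every $M$.*

*Proof.* Part (a) follows from (B.9) and Lemma B.1(a). For the other parts we may assume $M\ge M_1$, because $L^M_t$ increases with $M$.

(b) Let $T_z$ be the first time at which $y_t(j)>z$. At most $n$ of the $M$-central steps before $T_z$ can begin an escape to level $z$, because they must all lie within $n$ steps of the first one that does. Each central step begins an escape with conditional probability at least $cz^{-\theta}$. Hence $\mathbb E[L^M_{T_z}]\le Cz^\theta$. Conclude with $z=2^k$, as in Lemma B.1(b).

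(c) Let $\mathcal E_s$ be the event that $s$ is $M$-central and $y_v(j)>M$ for all $v$ with $s+n\le v<t$. Take $z=C\sqrt t$ with $C$ large. By (B.8), once $y(j)$ exceeds $z$, arm $j$ goes unselected for the next $t$ steps with probability at least $1/2$. The escape property then gives

$$\Pr(\mathcal E_s)\ge ct^{-\theta/2}\Pr(s\text{ is }M\text{-central}).$$

At most $n$ of the events $\mathcal E_s$ with $s<t'$ can occur together, and each implies the event in the claim. Sum over $s<t'$. ∎

*Upper bounds.* Fix $\theta\in(\theta_2,1)$ and $\theta'\in(0,\vartheta)$, and take $M$ large. Then $P_t(2)\le L^M_t+J_t+J_t'$, where

$$J_t\doteq\sum_{s<t}\pi_s(2)\mathbf 1\{y_s(2)>1\},\qquad J_t'\doteq\sum_{s<t}\mathbf 1\{y_s(1)>1\}.$$

Lemma B.7(c) gives $\mathbb E[L^M_t]\le Ct^{\theta/2}$. By (B.8) and Jensen's inequality, $\mathbb E[y_t(2)^\theta]\le Ct^{\theta/2}$. Sum (B.9) with $j=2$, and use $\pi_s(2)\le Cy_s(2)^{\theta-2}$ when $y_s(2)>1$. This gives $\mathbb E[J_t]\le Ct^{\theta/2}$. Both sequences are nondecreasing, so the Borel–Cantelli lemma along $t=2^k$ yields $L^M_t+J_t\preceq t^{\theta/2}$.

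For the last term, Lemma B.7(a) with $j=1$ gives

$$J_t'\le Y_t(1)^{2-\theta'}\sum_{s<t}y_s(1)^{\theta'-2}\mathbf 1\{y_s(1)>1\}\preceq(L^M_t)^{2/\theta'}\preceq t^{\theta/\theta'}.$$

For its expectation, separate the steps according to whether $y_s(1)$ exceeds $\sqrt t$:

$$J_t'\le t^{1-\theta'/2}\sum_{s<t}y_s(1)^{\theta'-2}\mathbf 1\{y_s(1)>1\}+t^{-\theta'/2}\sum_{s<t}y_s(1)^{\theta'}.$$

By (B.9) with $j=1$, the first sum and each term of the second sum have expectation at most $C(1+\mathbb E[L^M_t])$. Hence $\mathbb E[J_t']\le Ct^{1-(\theta'-\theta)/2}$. Letting $\theta\downarrow\theta_2$ and $\theta'\uparrow\vartheta$ proves both upper bounds.

*Lower bounds.* Fix $\theta\in(0,\theta_2)$, or $\theta=0$ if $\theta_2=0$. For all large $M$, almost surely,

$$L^M_t\ge t^{\theta/2-o(1)}.\tag{B.10}$$

For $\theta>0$ this follows from Lemma B.7(a) and (B.4). For $\theta=0$ it holds because step 0 is $M$-central. It implies the same lower bound for $\mathbb E[L^M_t]$.

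Since $P_t(2)\ge cL^M_t$, letting $\theta\to\theta_2$ proves both lower bounds when $\theta_1\ge2$.

Suppose that $\theta_1<2$, and fix $\theta'>\theta_1$. Lemma B.7(b) gives $L^M_t\preceq Y_t(1)^{\theta'}$. Lemma B.1(a) and (B.8) give $Y_t(1)^2\preceq P_t(2)$. With (B.10), almost surely,

$$P_t(2)\ge t^{\theta/\theta'-o(1)}.$$

Finally, apply Lemma B.7(c) with $j=1$ and $t'=\lfloor t/2\rfloor$. On the event that appears there, $P_t(2)\ge c(t/2-n)$. Thus, for large $t$,

$$\mathbb E[P_t(2)]\ge c\,t^{1-\theta'/2}\,\mathbb E[L^M_{t'}]\ge t^{1-(\theta'-\theta)/2-o(1)}.$$

Letting $\theta\to\theta_2$ and $\theta'\downarrow\theta_1$ completes the proof of Theorem 3. ∎
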